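# Additive Tree-Structured Conditional Parameter Spaces in Bayesian Optimization: Minimax Regret for Every Tree and Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Add-Tree covariance function of Ma and Blaschko models an objective on a conditional parameter space as a sum of functions along a root-to-leaf path. We determine the minimax regret of this model up to logarithmic factors. For bounded objectives the result holds for every tree, every family of normalized vertex kernels and every horizon. The regret is the sum of the single-vertex regrets under the worst allocation of evaluations to the leaves, plus a finite-armed bandit term. For Matérn and squared exponential kernels it is $\tilde\Theta(\mathcal C_\alpha T^\alpha)$ after a polynomial burn-in, even without the boundedness assumption, where $\alpha$ is the single-vertex exponent and $\mathcal C_\alpha$ is computed by one pass over the tree. This improves the original guarantee in both the horizon and the tree. It also improves the best general kernel bandit bounds by polynomial factors in the size of the tree. The algorithm optimizes only over individual vertices and extends to unknown hyper-parameters.

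## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a function that can be evaluated only a few times, and with noise. Its parameters are often conditional: choosing a compression method for a network layer, for example, decides which further parameters exist. Ma and Blaschko [1] represent such a space by a tree $\mathcal T=(V,E)$ and assume that

$$f(\boldsymbol x)=\sum_{v\in l_p}f_v(x_v),\tag{1}$$

where $l_p$ is the path to the leaf $p$ selected by the categorical parameters. Each $f_v$ has bounded norm in a reproducing kernel Hilbert space (RKHS).

Their main theoretical results [1, Propositions 10 and 11] bound the information gain $\gamma_T$ and deduce regret of order $\sqrt T\gamma_T$, up to factors that pay for unknown hyper-parameters. With vertices of dimension $\tilde d$, this is $|V|\sqrt T(\log T)^{\tilde d+1}$ for squared exponential kernels. For Matérn-$\nu$ kernels it gives the exponent $\frac12+\frac{\tilde d(\tilde d+1)}{2\nu+\tilde d(\tilde d+1)}$, which can exceed one.

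General kernel bandit theory now supplies the right exponent of $T$. It does not say how much is gained by sharing parameters along a tree, which is the purpose of the model. This paper answers that question. Let $K$ be the number of leaves, and let $r_v(n)$ be the regret of vertex $v$ alone over $n$ rounds. We show that, for bounded objectives and up to logarithmic factors, the minimax regret is

$$\min\Big\{T,\ \sqrt{(K-1)T}+\max_w\sum_{v\in V}r_v(Tw_v)\Big\}.$$

Here $w$ is a distribution on the leaves and $w_v$ is its mass below $v$. On a perfect binary tree with Matérn kernels, this replaces the bound $\sqrt K\,T^\alpha$ obtained from general theory by the optimal $K^{1-\alpha}T^\alpha$, where $\alpha=(\nu+\tilde d)/(2\nu+\tilde d)>1/2$.

Section 2 defines the problem, and Section 3 treats the information gain of the Add-Tree covariance function. Section 4 presents the algorithm and the regret bounds, and Section 5 concludes. The proofs are in the appendix.

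### 1.1 Related Work

#### 1.1.1 Bayesian Optimization

The analysis of GP-UCB in [2] gives regret $\tilde O(\sqrt T\gamma_T)$ on an RKHS ball. Elimination methods achieve $\tilde O(\sqrt{T\gamma_T})$ [3, 4]. Janz, Akhavan and Tsybakov [5] found the exact orders of the information gain and effective dimension for Matérn and squared exponential kernels. Ma and Scarlett [6] proved a nearly matching regret lower bound for general kernels, following the kernel-specific bounds of [7]. Their hard functions are the single-vertex ingredient of our lower bound.

These results concern one RKHS ball. A tree has one norm constraint at each vertex, and enclosing the resulting class in a ball loses polynomial factors (Section 4.3.2).

Unknown hyper-parameters are treated in [8, 9]. We use the growth functions of [8].

#### 1.1.2 Conditional Parameter Spaces

GP models for tree-structured spaces appear in [10] and [1]. A tree with one leaf gives the additive model of [11]. For additive Hölder functions with $s$ univariate components, Cai and Pu [12] proved that the minimax regret is linear in $s$, up to logarithms. Factored bandits [13] run a separate elimination procedure in each factor, as we do at each vertex. Neither setting has branching.

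With branching, the learner must also compare the optimal values of different paths. The main difficulty in our lower bound is to show that it cannot do this much faster than it can optimize along them.

## 2 Problem Formulation

Let $\mathcal T$ be a rooted tree with vertex set $V$ and $K$ leaves. Let $M$ be the largest number of vertices on a root-to-leaf path.

**Definition 1 (Tree-structured parameter space).** Each vertex $v$ carries a compact metric space $\mathcal X_v$ and a continuous kernel $k_v$ with $k_v(x,x)=1$. An input $\boldsymbol x$ consists of a leaf $p$ and a point $x_v\in\mathcal X_v$ for each $v\in l_p$.

A vertex without continuous parameters has a one-point domain and contributes an unknown offset. We write $\mathcal H_v$ for the RKHS of $k_v$ and $\phi_v(x)=k_v(\cdot,x)$. For a positive operator $A$, let $\|u\|_A^2=\langle u,Au\rangle$.

**Definition 2 (Function class).** For $B,D\ge1$, the class $\mathcal F(B,D)$ consists of the functions (1) with $\|f_v\|_{\mathcal H_v}\le B$ for all $v$ and $\|f\|_\infty\le D$.

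The class studied in [1] is $\mathcal F(B,MB)$, for which the second constraint is automatic.

At time $t$ the learner chooses $\boldsymbol x_t$ and observes $y_t=f(\boldsymbol x_t)+\xi_t$. The noise is conditionally 1-sub-Gaussian. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(\boldsymbol x_t))$. Under independent $\mathcal N(0,1)$ noise, the minimax regret is

$$R_T^*(B,D)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F(B,D)}\mathbb E R_T .$$

For a probability measure $\rho$ on $\mathcal X_v$, put $\Sigma_\rho=\int\phi_v\otimes\phi_v\,d\rho$. For real $n>0$, define

$$d_v(n)=\max_\rho\operatorname{tr}\big[n\Sigma_\rho(I+n\Sigma_\rho)^{-1}\big],\qquad \Delta_v=\tfrac12\max_{x,x'}\|\phi_v(x)-\phi_v(x')\|,$$

$$e_v(n)=\min\big\{\Delta_v,\sqrt{d_v(n)/n}\big\}.$$

The quantity $d_v$ is the spectral effective dimension, not the path dimension that has this name in [1]. It is nondecreasing, $d_v(n)/n$ is nonincreasing, and $n/(1+n)\le d_v(n)\le n$. Hence

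$$e_v(n)\text{ is nonincreasing},\qquad \sqrt n\,e_v(n)\text{ is nondecreasing},\qquad e_v(1)\ge\Delta_v/\sqrt2.\tag{2}$$

**Definition 3 (Complexity of the tree).** For a distribution $w$ on the leaves, let $w_v=\sum_{p:\,v\in l_p}w_p$. Set

$$\Psi_T=\max_w\sum_{v:\,w_v>0}Tw_v\,e_v(Tw_v),\qquad \Phi_T=\Psi_T+\sqrt{(K-1)T}.$$

We also use the *capacity* $\mathcal C_a=\max_w\sum_vw_v^a$ for $0<a<1$, and put $\mathcal C_0=|V|$. By Hölder's inequality, $\mathcal C_a$ is the value at the root of the recursion

$$c(v)=1+\Big(\sum_{u\text{ child of }v}c(u)^{1/(1-a)}\Big)^{1-a}.$$

In particular, $\mathcal C_a\ge\max\{M,K^{1-a}\}$.

## 3 The Add-Tree Covariance Function

The Add-Tree covariance function [1] is $k_{\mathcal T}(\boldsymbol x,\boldsymbol x')=\sum_v k_v(x_v,x_v')$, summed over the vertices common to the two paths. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+G)$ over its $T$-point Gram matrices $G$. Define $\gamma_v(n)$ in the same way for $k_v$, with $\gamma_v(0)=0$.

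**Proposition 4.** Let $(n_p)$ range over the integer allocations of $T$ evaluations to the leaves, and let $n_v$ be the number allocated below $v$. Then

$$\frac13\min\Big\{T,\ \max_{(n_p)}\sum_v\big(\gamma_v(n_v)-\tfrac12\log(1+n_v)\big)\Big\}\le\gamma_T\le\max_{(n_p)}\sum_v\gamma_v(n_v).$$

The upper bound is the usual subadditivity of information gain [14]. The lower bound shows that little is lost by using it.

**Remark 5.** The bound $\|f\|_{k_{\mathcal T}}^2\le MB^2$ stated in [1, Proposition 8] fails on branching trees. Take a star with an even number $K$ of leaves, and set $f_p=\pm k_p(\cdot,z_p)$, using each sign on half of them. Every decomposition of this $f$ has $|f_p(z_p)|\ge1$ on at least half of the leaves. Thus $\|f\|^2_{k_{\mathcal T}}\ge K/2$, although $M=2$. The valid general bound is $|V|B^2$. Our regret analysis does not use this global norm.

## 4 BO for Tree-Structured Functions

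### 4.1 Inference with Add-Tree

Each vertex estimates only differences of its own function. Write $\psi_v(x,x')=\frac12(\phi_v(x)-\phi_v(x'))$. The following design is computed by a form of Fedorov's exchange method [15].

**Lemma 6.** Let $\mathcal A\subset\mathcal X_v$ be finite and nonempty, and let $n\ge1$ be an integer. With $O(n^2)$ exchanges one can find $n$ pairs from $\mathcal A$, with features $\psi_1,\dots,\psi_n$, such that $A=I+\sum_i\psi_i\otimes\psi_i$ satisfies

$$\|\psi_v(x,x')\|_{A^{-1}}\le2e_v(n)\qquad\text{for all }x,x'\in\mathcal A.$$

Two evaluations serve all vertices of a path at once. Each vertex presents its pair in a random order, so the other vertices contribute centered noise to its measurement. This is the simultaneous perturbation device of Spall [16].

### 4.2 Choosing the Next Evaluation

Fix $T$ and $\delta\in(0,1)$. At each vertex take a finite subset of $\mathcal X_v$ whose features cover $\phi_v(\mathcal X_v)$ at radius $\Delta_v/\sqrt T$. Let $N$ bound the sizes of these nets, and set

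$$L=\log(4N^2|V|T/\delta),\qquad \beta=B+\sqrt{2L}.$$

For fixed Matérn or squared exponential kernels on cubes, $\log N=O(\log 2T)$.

**Algorithm 1 (Add-Tree-PE).** Each vertex keeps an active set $\mathcal A_v$, initially its net, and a phase size $n$, initially 1. At the start of a phase it computes $n$ pairs by Lemma 6 and sets its tolerance to $\epsilon_v=12\beta e_v(n)$. It then works through these pairs in order. Step $s$ uses two evaluations.

1. **Choose a leaf.** Select $p$ maximizing
$$U_p=\frac1{m_p}\sum_{\text{earlier steps }s'\text{ at }p}(\bar y_{s'}+E_{s'})+\sqrt{L/m_p},$$
where $m_p$ counts those steps and $U_p=\infty$ if $m_p=0$. Put
$$E_s=\sum_{v\in l_p}\epsilon_v,\qquad W_s=1+\min\Big\{D^2,\sum_{v\in l_p}\epsilon_v^2\Big\}.$$

2. **Evaluate.** Draw independent uniform signs $\zeta_v$ for $v\in l_p$. Let $(x_v^+,x_v^-)$ be the current pair of $v$, reversed if $\zeta_v=-1$. Observe $y^+$ at $\boldsymbol x^+$ and $y^-$ at $\boldsymbol x^-$, and set $\bar y_s=(y^++y^-)/2$.

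3. **Record.** Each $v\in l_p$ adds $\omega_{s,v}\zeta_v(y^+-y^-)/2$ to the response $Z_i$ of its current pair. The weight $\omega_{s,v}$ is the smaller of $1/W_s$ and one minus the weight this pair has already received. When the total weight reaches one, $v$ moves to its next pair.

4. **Eliminate.** A vertex that has finished its $n$ pairs computes $\hat f_v=A^{-1}\sum_iZ_i\psi_i$. It keeps the points of $\mathcal A_v$ with $\hat f_v(x)\ge\max_{\mathcal A_v}\hat f_v-4\beta e_v(n)$, doubles $n$, and starts a new phase.

The elimination follows [3, 4]. The leaf index adds a known regret bound to an empirical mean, as in [17].

### 4.3 Theoretical Results

#### 4.3.1 Adapting the Kernel Hyper-Parameters

Our general theorems assume that the kernels and $B$ are known. For the two families considered in [1] we also allow unknown lengthscales, norm bound and horizon.

Fix an initial lengthscale $\theta_0$ and nondecreasing unbounded functions $g,b\ge1$, as in [8]. Let $\tilde d$ bound the vertex dimensions. In epoch $i=0,1,\dots$, restart Algorithm 1 with

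- horizon $T_i=2^i$ and confidence parameter $\delta/2^{i+1}$;
- lengthscale $\theta_0/g(T_i)$;
- norm bound $B_i=b(T_i)g(T_i)^{\tilde d/2}$, and $D=MB_i$.

#### 4.3.2 Bounds of Cumulative Regrets

We first state the characterization and the two bounds behind it. We then specialize to the kernels of [1]. In Theorems 7–9, $c$ and $C$ are positive absolute constants.

**Theorem 7 (Minimax regret).** For every tree, all kernels as in Definition 1, all $B,D\ge1$ and all $T\ge1$,

$$\frac{c}{\log^4(2|V|)}\min\{T,\Phi_T\}\ \le\ R_T^*(B,D)\ \le\ CD\Big(B+\sqrt{\log(2N|V|T)}\Big)\min\{T,\Phi_T\}.$$

For a tree with one vertex, $\Phi_n=ne_v(n)$. Thus $\Psi_T$ is, up to logarithms, a sum of single-vertex minimax regrets, as described in the introduction.

**Theorem 8 (Upper bound).** For $f\in\mathcal F(B,D)$, with probability at least $1-\delta$, Algorithm 1 satisfies both

$$R_T\le CD\beta\,\Phi_T\qquad\text{and}\qquad R_T\le C\big(\beta\,\Phi_T+DK+\Xi\big).$$

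Here $\Xi=M\sum_v\sum_n n(\beta e_v(n))^3$, and the inner sum runs over the powers of two $1\le n\le T$ with $\beta e_v(n)>1/(17\sqrt M)$.

The second bound is meant for the class of [1], where $D=MB$. Its leading term does not involve $D$.

**Theorem 9 (Lower bound).** For every tree, all kernels as in Definition 1, all $B,D\ge1$ and all $T\ge1$,

$$R_T^*(B,D)\ge\frac{c\min\{DT,\Psi_T\}}{\log^4(2|V|)}+c\min\big\{T,\sqrt{(K-1)T}\big\}.$$

For the two standard families we use the following notation, where $\Lambda_n=\log(e^e+n)$.

| Kernel | $\alpha$ | $h(n)$ | $\bar h(n)$ | $q$ |
|---|---|---|---|---|
| Matérn-$\nu$ | $\frac{\nu+\tilde d}{2\nu+\tilde d}$ | $1$ | $1$ | $\max\{1,\frac{\nu+\tilde d}{2\nu}\}$ |
| Squared exponential | $\frac12$ | $(\Lambda_n/\log\Lambda_n)^{\tilde d}$ | $\Lambda_nh(n)$ | $1$ |

**Corollary 10.** Suppose every vertex carries the same kernel from this table on $[0,1]^{\tilde d}$, with $\tilde d\ge1$, and fix $B$. The constants below do not depend on the tree or on $T$.

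1. The information gain satisfies $\gamma_T=O(\mathcal C_{2\alpha-1}T^{2\alpha-1}\bar h(T))$. This order is attained whenever it is at most $T$ and $T/K^2$ exceeds a constant.
2. For $T\ge K^2$,
$$\frac{c\,\mathcal C_\alpha T^\alpha\sqrt{h(T)}}{\log^4(2|V|)}\le R_T^*(B,MB)\le C\,\mathcal C_\alpha T^\alpha\sqrt{h(T)\log(2|V|T)}+\tilde O(|V|M^q).$$

In particular, $R_T^*(B,MB)=\tilde\Theta(\mathcal C_\alpha T^\alpha)$ for all $T\ge|V|^2M^{2q-2}$. The tilde hides powers of $\log(2|V|T)$.

**Corollary 11 (Unknown hyper-parameters).** Suppose the vertices carry kernels from one row of the table on unit cubes of dimension at most $\tilde d$, with unknown lengthscales $\theta_v$ and $\|f_v\|_{\mathcal H_v}\le B$. Let $t_0$ be the least power of two with

$$g(t_0)\ge\max_v\theta_0/\theta_v,\qquad b(t_0)\ge B\max_v\max\{1,\theta_v/\theta_0\}^{\tilde d/2}.$$

With probability at least $1-\delta$, the procedure of Section 4.3.1 satisfies, for all $T$,

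$$R_T\le C\,\Gamma_T\,\mathcal C_\alpha T^\alpha+C\,\Gamma_T^{\,C}|V|M^q+2MBt_0,$$

where $C$ depends only on $\nu,\tilde d,\theta_0$, and

$$\Gamma_T=\sqrt{g(T)^{\tilde d}h(T)}\,\Big(b(T)g(T)^{\tilde d/2}+\sqrt{\log(2g(T)|V|T/\delta)}\Big).$$

Corollary 11 is the direct counterpart of [1, Proposition 11]. For Matérn kernels its exponent is optimal for every $\nu>0$ when $b$ and $g$ grow slowly. For squared exponential kernels, it replaces $|V|$ by $\mathcal C_{1/2}\le\sqrt{M|V|}$, halves the power of $\log T$, and replaces $g^{2\tilde d}$ by $g^{\tilde d}$.

A stronger benchmark is to apply the general bounds [3, 4] to $k_{\mathcal T}$ and optimize the regularizer $\lambda$. They have the form

$$\tilde O\Big(\big(\sqrt\lambda\,\|f\|_{k_{\mathcal T}}+\sqrt{\log|\mathcal X|}\big)\sqrt{T\gamma_T^\lambda}\Big),$$

where $\mathcal X$ is the discretized domain and $\gamma_T^\lambda$ is the information gain at noise variance $\lambda$. Substitute $\|f\|^2_{k_{\mathcal T}}\le|V|B^2$, $\log|\mathcal X|=\tilde O(M)$ and $\gamma_T^\lambda=\tilde O(\mathcal C_{2\alpha-1}(T/\lambda)^{2\alpha-1})$. The choice $\lambda=M/|V|$ gives $M^{1-\alpha}|V|^{\alpha-1/2}\mathcal C_{2\alpha-1}^{1/2}T^\alpha$. The coefficients of $T^\alpha$ compare as follows, up to logarithms.

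| Tree | General bound | Minimax value |
|---|---|---|
| Path | $M$ | $M$ |
| Star or perfect binary tree | $K^{1/2}$ | $K^{1-\alpha}$ |
| $K$ equal paths joined at the root | $MK^{1/2}$ | $MK^{1-\alpha}$ |
| Path ending in $M^2$ leaves, $\alpha=1/2$ | $M^{3/2}$ | $M$ |

### 4.4 Practical Considerations

Algorithm 1 never optimizes over a product of vertex domains. Each design and each regression involves one vertex, and only the $K$ scalar indices couple the paths. The function $d_v$ may be replaced by any upper bound that satisfies the properties listed before (2). The guarantees then hold with that upper bound in place of $d_v$.

**Remark 12.** The additive term in Corollary 10 cannot simply be dropped. On a path with $T=M$, we have $\mathcal C_\alpha T^\alpha=M^{1+\alpha}$, but $R_M^*(1,M)=\Omega(M^2/\log(1+M))$. A proof is given in Appendix A.4.

## 5 Conclusion

The regret of additive tree-structured optimization is governed by one allocation problem on the tree, and an algorithm that works vertex by vertex attains it up to logarithms.

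Two gaps remain. The first consists of the logarithmic factors in Theorem 7; for a single Matérn vertex with $\nu<2$, sharper bounds are known [6]. The second is the exact regret during the burn-in when $D$ is large. Our guarantees concern Algorithm 1, and we make no claim about the Add-Tree-GP-UCB rule of [1].

## Appendix A: Proofs of Theoretical Results

We repeatedly use that $S\mapsto\operatorname{tr}S(I+S)^{-1}$ and $S\mapsto\log\det(I+S)$ are monotone and subadditive on positive trace-class operators.

### A.1 Information Gain

**Proof of Proposition 4.** The Gram matrix of $k_{\mathcal T}$ is a sum over vertices. The summand for $v$ is an $n_v$-point Gram matrix of $k_v$, padded with zeros. Subadditivity gives the upper bound.

For the lower bound, fix an allocation. Let $\rho_v$ be the empirical measure of a design attaining $\gamma_v(n_v)$. Draw a leaf $p$ with probability $n_p/T$, and then draw $x_v\sim\rho_v$ independently along $l_p$.

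The feature map of $k_{\mathcal T}$ is $\boldsymbol\phi(\boldsymbol x)=\bigoplus_v1\{v\in l_p\}\phi_v(x_v)$. Its second moment $\Sigma$ dominates its expected conditional covariance given $p$, so

$$T\Sigma\succeq\bigoplus_vn_v\operatorname{Cov}_{\rho_v}(\phi_v).$$

Each covariance differs from $\Sigma_{\rho_v}$ by a positive rank-one operator of norm at most one. Therefore

$$\tfrac12\log\det(I+T\Sigma)\ge\sum_v\big(\gamma_v(n_v)-\tfrac12\log(1+n_v)\big).$$

Now select $T$ inputs greedily by largest posterior variance. Put $A=I+\sum_t\boldsymbol\phi(\boldsymbol x_t)\otimes\boldsymbol\phi(\boldsymbol x_t)$ and $\sigma^2=\max_{\boldsymbol x}\|\boldsymbol\phi(\boldsymbol x)\|^2_{A^{-1}}$. Posterior variances decrease, so $T\log(1+\sigma^2)\le\log\det A\le2\gamma_T$.

If $\gamma_T\le T/3$, then $\sigma^2\le1$, and hence $T\sigma^2\le2\gamma_T/\log2$. It follows that

$$\tfrac12\log\det(I+T\Sigma)\le\tfrac12\log\det A+\tfrac T2\operatorname{tr}(A^{-1}\Sigma)\le\gamma_T+\tfrac12T\sigma^2\le3\gamma_T.\qquad\square$$

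### A.2 The Upper Bound

**Proof of Lemma 6.** Put $d=d_v(n)\in[1/2,n]$, and start from any $n$ pairs. Let $\rho$ be the empirical measure of their $2n$ endpoints. Then $\sum_i\psi_i\otimes\psi_i\preceq n\Sigma_\rho$, so $\sum_i\|\psi_i\|^2_{A^{-1}}\le d$.

Suppose some pair has a feature $\psi$ with $\|\psi\|^2_{A^{-1}}>4d/n$. Choose $i$ with $\|\psi_i\|^2_{A^{-1}}\le d/n$, and put $A'=A-\psi_i\otimes\psi_i$. Since $\|\psi_i\|\le1$, we have $A'\preceq A\preceq2A'$. Replacing $\psi_i$ by $\psi$ therefore multiplies $\det A$ by

$$\frac{1+\|\psi\|^2_{A'^{-1}}}{1+\|\psi_i\|^2_{A'^{-1}}}\ge\frac{1+4d/n}{1+2d/n}\ge1+\frac1{3n}.$$

As $0\le\log\det A\le n$, the exchanges stop after $O(n^2)$ steps. At that point $\|\psi\|_{A^{-1}}\le2\sqrt{d/n}$ for every pair. Also $\|\psi\|_{A^{-1}}\le\|\psi\|\le\Delta_v$. $\square$

**Proof of Theorem 8.** If $T$ is odd, complete the last step with one fictitious evaluation. There are at most $T$ steps. Let $x_v^*$ maximize $f_v$ over its net. Put $F_p=\sum_{v\in l_p}f_v(x_v^*)$ and $F^*=\max_pF_p$.

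*Discretization.* Concentrating $w$ on one leaf and using (2) gives

$$\Psi_T\ge\sqrt{T/2}\sum_{v\in l_p}\Delta_v\qquad\text{for every }p.\tag{3}$$

Hence $T(\max f-F^*)\le\sqrt2B\Psi_T$.

*Vertex estimates.* We show that, with probability at least $1-\delta/4$, at all times and all vertices,

$$x_v^*\in\mathcal A_v,\qquad f_v(x_v^*)-f_v(x)\le\epsilon_v\quad\text{for all }x\in\mathcal A_v.\tag{4}$$

This holds initially, because $2B\Delta_v\le12\beta e_v(1)$.

Consider a step $s$ at whose start (4) holds. For $u\in l_p$, let $a_u$ be half the difference of $f_u$ on its current pair. The measurement of $v$ equals $a_v+\eta_{s,v}$, where

$$\eta_{s,v}=\sum_{u\in l_p\setminus\{v\}}\zeta_v\zeta_ua_u+\zeta_v\frac{\xi^+-\xi^-}2.$$

By (4), $|a_u|\le\epsilon_u$. Ordering all pairs in the same direction shows that $\sum_u|a_u|\le D$. The products $\zeta_v\zeta_u$ are independent uniform signs. Thus, given the past, $\eta_{s,v}$ is centered and sub-Gaussian with variance proxy $W_s$.

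Fix a vertex, a phase and an ordered pair from its net, with feature $\psi$. The coefficients $c_i=\langle\psi,A^{-1}\psi_i\rangle$ are known at the start of the phase and satisfy $\sum_ic_i^2\le\|\psi\|_{A^{-1}}^2$. Let $i(s)$ be the pair in use at step $s$. At the end of the phase,

$$\langle\hat f_v-f_v,\psi\rangle=-\langle f_v,A^{-1}\psi\rangle+\sum_sc_{i(s)}\omega_{s,v}\eta_{s,v}.$$

The first term is at most $B\|\psi\|_{A^{-1}}$ in absolute value.

Stop the second term when (4) first fails at any vertex. It is then a martingale with predictable coefficients. The weights of each pair sum to at most one, and $\omega_{s,v}W_s\le1$. Its total variance proxy is therefore at most $\sum_ic_i^2$. So it exceeds $\sqrt{2L}\|\psi\|_{A^{-1}}$ with probability at most $e^{-L}$.

Take a union bound over at most $|V|TN^2$ choices. Outside an event of probability $\delta/4$, each phase completed before a failure of (4) estimates every difference $f_v(x)-f_v(x')$ on $\mathcal A_v$ to within $4\beta e_v(n)$, by Lemma 6. The elimination then keeps $x_v^*$, and every survivor has gap at most $8\beta e_v(n)\le12\beta e_v(2n)$. By induction, (4) never fails.

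*Leaf selection.* With probability at least $1-\delta/2$, for all $p$ and $m$, the noise in $\bar y$ summed over the first $m$ visits to $p$ has absolute value at most $\sqrt{mL}$. Assume this and (4).

Both evaluations in a step $s$ at $p$ have value at least $F_p-E_s$. Hence a leaf $p^*$ attaining $F^*$ always has index at least $F^*$, and each of its evaluations loses at most $E_s$ against $F^*$.

Consider the last visit to another leaf, preceded by $m$ visits. Its index is then at least $F^*$. The earlier visits therefore lose at most $2\sum E_s+4\sqrt{mL}$ in total, and the last visit loses at most $4D$. By Cauchy–Schwarz,

$$R_T\le\sqrt2B\Psi_T+2\sum_sE_s+4\sqrt{L(K-1)T}+4D\min\{K-1,T\}.\tag{5}$$

*Steps with small $W_s$.* Fix an integer $\bar W\ge1$, and call a step *quiet* if $W_s\le\bar W$. Let $N_v$ be the number of steps through $v$.

A pair absorbs at most $\bar W$ quiet steps. The $i$-th pair used by $v$ over the whole run lies in a phase of size greater than $i/2$. So the $m$-th quiet step through $v$ lies in a phase of size greater than $m/(2\bar W)$. By (2), its tolerance is at most $12\beta\sqrt{2\bar WN_v/m}\,e_v(N_v)$. Summing over $m\le N_v$ and over $v$ gives

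$$\sum_{s\text{ quiet}}E_s\le34\sqrt{\bar W}\beta\sum_vN_ve_v(N_v)\le34\sqrt{\bar W}\beta\,\Psi_T.\tag{6}$$

The last inequality holds because the $N_v$ come from an allocation of at most $T$ steps and $ne_v(n)$ is nondecreasing.

For $\bar W=\lceil1+D^2\rceil\le3D^2$ every step is quiet. Since $\min\{K-1,T\}\le\sqrt{(K-1)T}$, inequalities (5) and (6) prove the first bound.

*The remaining steps.* For the second bound take $\bar W=2$. In a step that is not quiet, $Q=\sum_{v\in l_p}\epsilon_v^2$ exceeds one, so $W_s\le2Q$. Let $\sum'$ run over the $v\in l_p$ with $\epsilon_v^2>1/(2M)$. Then $Q\le2\sum'\epsilon_v^2$. Cauchy–Schwarz and Hölder's inequality give

$$E_s\le\sqrt{MQ}\le\frac{2\sqrt M\,Q^{3/2}}{W_s}\le\frac{6M}{W_s}{\sum}'\epsilon_v^3.$$

The sum of $1/W_s$ over the steps spent on one pair is at most 2, so over a phase of size $n$ it is at most $2n$. The condition $\epsilon_v^2>1/(2M)$ implies $\beta e_v(n)>1/(17\sqrt M)$. These steps thus contribute at most $C\Xi$ to (5). $\square$

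### A.3 The Lower Bound

We hide one bump at each vertex of a random path. Setting all other vertices to zero would not suffice, because a single discovery would reveal a long stretch of that path. We instead give them decoys. A decoy is usually zero, but occasionally it is a sum of many bumps. Decoys have a small expected maximum, yet they are almost indistinguishable from planted vertices.

The first lemma uses the two constructions of Ma and Scarlett [6]. We add a random sign and property (d).

**Lemma 13.** Let $n>0$ and $0\le s\le e_v(n)/3$. There is a random $g\in\mathcal H_v$, with the same law as $-g$, such that:

- (a) $\|g\|_{\mathcal H_v}\le1$ and $\|g\|_\infty\le s$ almost surely;
- (b) $\mathbb Eg(x)^2\le1/n$ for every $x$;
- (c) $\mathbb E\max g\ge s/4$;
- (d) independent copies satisfy $\mathbb E\|g_1+\dots+g_j\|_\infty\le s\sqrt j$.

**Proof.** By scaling down, it suffices to obtain these properties for some $s\ge e_v(n)/3$.

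Suppose first that $d_v(n)\ge8$. Let $\rho$ maximize $\log\det(I+n\Sigma_\rho)$; a maximizer exists by weak compactness. Put $A=I+n\Sigma_\rho$ and $s=\max_x\|\phi_v(x)\|_{A^{-1}}$. Differentiating in the direction of a point mass gives $s^2\le\int\|\phi_v\|^2_{A^{-1}}d\rho$. Thus $\|\phi_v(z)\|_{A^{-1}}=s$ for $\rho$-almost every $z$.

For any $\rho'$, monotonicity gives

$$\operatorname{tr}n\Sigma_{\rho'}(I+n\Sigma_{\rho'})^{-1}\le\operatorname{tr}n(\Sigma_\rho+\Sigma_{\rho'})A^{-1}\le2ns^2.$$

So $ns^2\ge d_v(n)/2\ge4$, and $s\ge e_v(n)/\sqrt2$.

Draw $z\sim\rho$, put $g_z=A^{-1}\phi_v(z)/s$, and let $g=\pm g_z$ with a uniform sign. Then $\|g\|_A=1$. Every $u\in\mathcal H_v$ satisfies $\|u\|_\infty\le s\|u\|_A$. This proves (a). It also proves (d), since $\mathbb E\|g_1+\dots+g_j\|_A^2=j$. For (b),

$$\mathbb Eg(x)^2=s^{-2}\langle\phi_v(x),A^{-1}\Sigma_\rho A^{-1}\phi_v(x)\rangle\le1/n.$$

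Finally, $g_z(z)=s$ and $\int g_z^2d\rho\le1/n\le s^2/4$. Hence $\max g_z-\min g_z\ge s/2$, which gives (c).

Suppose now that $d_v(n)<8$. If $\Delta_v=0$, take $g=0$. Otherwise choose $z,z'$ at feature distance $2\Delta_v$, and put $u_v=(\phi_v(z)-\phi_v(z'))/(2\Delta_v)$. This function has norm one. Since $k_v(x,x)=1$,

$$u_v(x)=\frac{\|\phi_v(x)-\phi_v(z')\|^2-\|\phi_v(x)-\phi_v(z)\|^2}{4\Delta_v}.\tag{7}$$

So its maximum is $\Delta_v$ and its minimum is $-\Delta_v$. Take $s=\min\{\Delta_v,n^{-1/2}\}\ge e_v(n)/3$ and $g=\pm su_v/\Delta_v$. All four properties follow. $\square$

From now on, put

$$\tau=1/112,\qquad r=\lceil\log_2(2|V|)\rceil,\qquad H=16r/\tau^2,\qquad J=Hr^2.$$

The number of bumps at a vertex will be drawn from one of two moment-matched distributions. Moment matching is a standard tool in functional estimation [18]. Interpolation at perfect squares appears in [19].

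**Lemma 14.** There are distributions $\mu_0,\mu_1$ on $\{0,\dots,J\}$ with the same first $r$ moments and

$$\mu_1(1)\ge\tfrac12,\qquad \sum_j\mu_0(j)\sqrt j\le\tau,\qquad \sum_{j\ne1}\mu_1(j)\sqrt j\le\tau.$$

**Proof.** Let $\lambda_0,\dots,\lambda_r$ be the Lagrange weights for evaluating a polynomial at 1 from the nodes $Hi^2$, $0\le i\le r$. For $i\ge1$,

$$|\lambda_i|\le\frac1{Hi^2}\prod_{1\le j\le r,\ j\ne i}\frac{j^2}{|i^2-j^2|}=\frac1{Hi^2}\cdot\frac{2(r!)^2}{(r-i)!(r+i)!}\le\frac2{Hi^2}.$$

Hence $\sum_{i\ge1}|\lambda_i|\sqrt{Hi^2}\le4\sqrt{r/H}=\tau$. In particular, $\lambda_0=1-\sum_{i\ge1}\lambda_i>0$.

The signed measure $\delta_1-\sum_i\lambda_i\delta_{Hi^2}$ annihilates polynomials of degree at most $r$. Its positive and negative parts have the same mass, which lies in $[1,1+\tau]$. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. $\square$

The next lemma shows that matching moments defeats adaptive sampling. Its product estimate is of the kind used in XOR lemmas for interactive systems and fair decision trees [20, 21].

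**Lemma 15.** Let $g$ be as in Lemma 13, and let $\kappa>0$. Consider a procedure that makes at most $n/\tau$ adaptive queries to a function on $\mathcal X_v$, with $\mathcal N(0,1)$ noise.

1. The joint laws of $g$ and the transcript, when the function is $\kappa g$ and when it is 0, are within $L^1$ distance $\kappa/\sqrt\tau$.
2. Let the function be $\kappa(g_1+\dots+g_j)$, with independent copies of $g$ and an independent count $j$. Put $u=\kappa\sqrt{J/\tau}$. The probabilities of any outcome under $j\sim\mu_0$ and under $j\sim\mu_1$ differ by at most $\sum_{i>r}(eJu/r)^i$.

**Proof.** We may assume that the procedure is deterministic and makes exactly $m\le n/\tau$ queries.

Under the zero function, the queries are independent of $g$. By the chain rule and Lemma 13(b), the Kullback–Leibler divergence from the zero model to the other is at most $\kappa^2m/(2n)\le\kappa^2/(2\tau)$. Pinsker's inequality gives part 1. With noise variance $1/J$, the same argument gives distance at most $u$.

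For part 2, write each observation as a sum of $J$ channels with independent $\mathcal N(0,1/J)$ noises. Channel $i$ carries $\kappa g_i$ if $i\le j$, and carries zero otherwise. Let $\varphi$ be the noise density of one channel. For sequences $x,y$ of length $m$, define

$$p_0(y)=\prod_t\varphi(y_t),\qquad \partial(x,y)=\mathbb E_g\prod_t\varphi(y_t-\kappa g(x_t))-p_0(y).$$

The channel outputs $y^1,\dots,y^J$ have joint density

$$\prod_{i\le j}\big(p_0(y^i)+\partial(x,y^i)\big)\prod_{i>j}p_0(y^i),$$

where $x_t$ is a function of the earlier outputs. The queries and the outcome depend on the channels only through their sum. Expanding the first product and using this symmetry, the probability of the outcome given $j$ is $\sum_{i=0}^J\binom ji b_i$. The coefficients do not depend on $j$, and

$$|b_i|\le\int\prod_{a\le i}|\partial(x,y^a)|\prod_{a>i}p_0(y^a)\,dy^1\cdots dy^J.\tag{8}$$

We claim that $|b_i|\le u^i$. Set $Y_m=|\partial|$, and define backwards

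$$Y_{t-1}(x_{<t},y_{<t})=\max_{x_t}\int Y_t(x_{\le t},y_{\le t})\,dy_t.$$

These functions are continuous by dominated convergence, so the maxima are attained by a measurable policy. The number $Y_0$ is the $L^1$ distance that this policy achieves between one channel carrying $\kappa g$ and one carrying zero. Hence $Y_0\le u$.

In (8), integrate out the $J$ outputs of round $m$. The query $x_m$ does not depend on them, so the integral factors across channels. Each factor $Y_m$ is replaced by at most $Y_{m-1}$. Repeating this for rounds $m-1,\dots,1$ gives $|b_i|\le Y_0^i\le u^i$.

For $i\le r$, the polynomial $\binom ji$ has the same expectation under $\mu_0$ and $\mu_1$. For $i>r$, both expectations lie between 0 and $\binom Ji\le(eJ/r)^i$. This proves part 2. $\square$

We also need an allocation under which every path in use is hard.

**Lemma 16.** There is a distribution $w$ on the leaves such that $\sum_{v\in l_p}e_v(Tw_v)\ge\Psi_T/(4T)$ whenever $w_p>0$.

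**Proof.** Assume $\bar S=\Psi_T/T>0$, and let $w'$ attain $\Psi_T$. On its support put $S(p)=\sum_{v\in l_p}e_v(Tw'_v)$, so that $\sum_pw'_pS(p)=\bar S$.

Let $P$ be the set of leaves in the support with $S(p)\ge\bar S/2$, and let $m=w'(P)$. Then $\sum_{p\in P}w_p'S(p)\ge\bar S/2$. Let $w$ be $w'$ conditioned on $P$. Since $w_v\le w'_v/m$, (2) gives $e_v(Tw_v)\ge\sqrt m\,e_v(Tw'_v)$ when $w_v>0$. By optimality of $w'$,

$$\bar S\ge\sum_{p\in P}\frac{w'_p}m\sqrt m\,S(p)\ge\frac{\bar S}{2\sqrt m}.$$

Thus $\sqrt m\ge1/2$, and each $p\in P$ has path sum at least $S(p)/2\ge\bar S/4$ under $w$. $\square$

**Proof of Theorem 9.** It suffices to prove the two terms separately. Fix a policy.

*The prior.* Take $w$ from Lemma 16, and put $S=\min\{D,\Psi_T/(12T)\}$, which we may assume is positive. Working down from the root, set

$$s_v=\min\Big\{e_v(Tw_v)/3,\ S-\sum_{u\text{ strict ancestor of }v}s_u\Big\}$$

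when $w_v>0$. When $w_v=0$, set $s_v=0$ and $f_v=0$. Every path has $\sum s_v\le S$, with equality on the paths in the support of $w$.

Let $Q=Jr/\tau$. Call $v$ *heavy* if $s_v>S/Q$, and *light* otherwise. A path has at most $Q$ heavy vertices. Choose $\kappa=c_0/r^4$, with an absolute constant $c_0$ so small that

$$Q\kappa/\sqrt\tau\le\tau,\qquad eJ\kappa\sqrt{J/\tau}/r\le\tau/8.\tag{9}$$

This is possible because $J=O(r^3)$ and $Q=O(r^4)$. The first inequality implies $\kappa J\le1$.

For $w_v>0$, let $f_v=\kappa\sum_{i\le j_v}g_{v,i}$, where the $g_{v,i}$ are independent bumps from Lemma 13 with $n=Tw_v$ and $s=s_v$. The counts are independent, with the following laws.

| | Heavy | Light |
|---|---|---|
| Null vertex | $j_v=0$ | $j_v\sim\mu_0$ |
| Planted vertex | $j_v=1$ | $j_v\sim\mu_1$ |

Under $\mathbb P_0$ all vertices are null. Under $\mathbb P_p$ exactly the vertices of $l_p$ are planted. Our prior draws $p\sim w$ and uses $\mathbb P_p$; we write $\mathbb P$ and $\mathbb E$ for this mixture. Since $\kappa J\le1$, we always have $f\in\mathcal F(1,D)$.

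By symmetry, $\mathbb E[\max f_v\mid j_v]\ge0$. Lemmas 13(c) and 14 therefore give

$$\mathbb E\max f\ge\mathbb E\sum_{v\in l_p}\max f_v\ge\kappa S/8.\tag{10}$$

*The planted path is rarely oversampled.* Let $N_v$ now count the evaluations through $v$. Define the event

$$G_p=\{N_v\le Tw_v/\tau\text{ for all }v\in l_p\}.$$

Fix a transcript. The topmost vertices that violate this inequality have disjoint subtrees. Their total $w$-mass is thus at most $\tau\sum N_v/T\le\tau$. Hence $\sum_pw_p\mathbb P_0(G_p^c)\le\tau$.

Pass from $\mathbb P_0$ to $\mathbb P_p$ by planting one vertex $v$ at a time, conditioning on all the other components. The event $G_p$ can be decided with at most $Tw_v/\tau$ noisy queries to $f_v$: simulate the policy, and stop if it is about to exceed this number. So Lemma 15 applies.

By (9), a heavy vertex changes the probability of $G_p$ by at most $\tau/(2Q)$. A light vertex changes it by at most $\sum_{i>r}(\tau/8)^i\le\tau/(2|V|)$. The total change is at most $\tau$, and so

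$$\mathbb P(G_p^c)\le2\tau.\tag{11}$$

*Reward off the planted path.* Condition on $p$. The variables $\|f_v\|_\infty$ for $v\notin l_p$ are independent. They vanish at heavy vertices, and at light vertices they are at most $\bar b=\kappa JS/Q=\kappa\tau S/r$. By Lemmas 13(d) and 14, their means are at most $\kappa\tau s_v$.

Let $X_{p'}$ be their sum over $l_{p'}\setminus l_p$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(X_{p'}/\bar b)\le\exp(2\kappa\tau S/\bar b)$. Using $\log K\le r$,

$$\mathbb E\max_{p'}X_{p'}\le2\kappa\tau S+\bar b\log K\le3\kappa\tau S.\tag{12}$$

This bounds the expected contribution of unplanted vertices to any evaluation.

*Reward on the planted path.* Fix a time $t$. For $v\in l_p$, let $X_v'$ equal $f_v(x_{t,v})$ if the $t$-th evaluation passes through $v$, and zero otherwise. We split $\mathbb E\sum_{v\in l_p}X'_v$ into three parts.

- The terms with $j_v\ne1$ contribute at most $\kappa\tau S$, by Lemmas 13(d) and 14.
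- The terms with $j_v=1$ on $G_p^c$ contribute at most $\kappa S\,\mathbb P(G_p^c)\le2\kappa\tau S$, by (11).
- For the remaining terms, condition on $p$, on $j_v=1$ and on the other components, so that $f_v=\kappa g$. Then $X_v'1_{G_p}$ is a function of $g$ and the transcript of the stopped simulation, and it is bounded by $\kappa s_v$. If the simulation is answered with $f_v=0$, this same function has mean zero, because $g$ is symmetric and independent of the transcript. By Lemma 15(1) and (9), its true mean is at most $\kappa\tau s_v$. These terms contribute at most $\kappa\tau S$.

Together with (12), this gives $\mathbb Ef(\boldsymbol x_t)\le7\kappa\tau S=\kappa S/16$ for every $t$. By (10), $\mathbb ER_T\ge\kappa ST/16$. This is the first term of the theorem.

*The finite-armed term.* Let $K\ge2$ and $\varepsilon=\frac12\min\{1,\sqrt{K/T}\}$. At a uniformly random leaf $p$, set $f_p=\varepsilon k_p(\cdot,z_p)$ for a fixed point $z_p$. Set all other components to zero. The regret is at least $\varepsilon(T-N_p)$.

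Let $\mathbb E_0$ now refer to the zero function. Pinsker's inequality gives $\mathbb E_pN_p\le\mathbb E_0N_p+\frac{T\varepsilon}2\sqrt{\mathbb E_0N_p}$. The average over $p$ is at most $T/K+\frac{T\varepsilon}2\sqrt{T/K}\le3T/4$. Hence the expected regret is at least $\frac18\min\{T,\sqrt{KT}\}$. $\square$

**Proof of Theorem 7.** The lower bound follows from Theorem 9.

For the upper bound, apply the first part of Theorem 8 with $\delta=1/(2T)$. The failure event contributes at most $\frac12(\max f-\min f)$ to the expected regret. If $K\ge2$, this is at most $D\le D\Phi_T$. If $K=1$, it is at most $B\sum_v\Delta_v\le\sqrt2B\Psi_T$, by (3). Finally, $R_T\le2DT$ always. $\square$

### A.4 Matérn and Squared Exponential Kernels

We use the following result [5, Table 1 and Remark 2]. For either kernel on $[0,1]^{\tilde d}$, and for $1\le\lambda\le m$, the maxima over $m$-point Gram matrices $G$ satisfy

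$$\max\operatorname{tr}G(G+\lambda I)^{-1}\asymp(m/\lambda)^{2\alpha-1}h(m/\lambda),$$

$$\max\log\det(I+G/\lambda)\asymp(m/\lambda)^{2\alpha-1}\bar h(m/\lambda).$$

Empirical measures are weakly dense among probability measures. Taking $\lambda=m/n$ and letting $m$ grow, and separately taking $\lambda=1$, gives for $n\ge1$

$$d_v(n)\asymp n^{2\alpha-1}h(n),\qquad\gamma_v(n)\asymp n^{2\alpha-1}\bar h(n).\tag{13}$$

**Proof of Corollary 10.** The upper bound in part 1 follows from (13) and Proposition 4.

For the lower bound in part 1, average a maximizer of $\mathcal C_{2\alpha-1}$ with the uniform distribution on the leaves, and call the result $w$. (For $\alpha=1/2$, take $w$ uniform.) If $T\ge2K$, there is an integer allocation with $n_p\ge Tw_p/2$ for all $p$. Every $n_v$ is then at least $T/(4K)$. When $T/K^2$ is large, this gives $\gamma_v(n_v)\ge\log(1+n_v)$ and $\bar h(n_v)\asymp\bar h(T)$. Proposition 4 proves the claim.

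For part 2, (13) gives $\Psi_T\le C\mathcal C_\alpha T^\alpha\sqrt{h(T)}$ for every $T$. Here the terms with $n=Tw_v<1$ are bounded using $ne_v(n)\le n\le n^\alpha$.

Conversely, average a maximizer of $\mathcal C_\alpha$ with the uniform distribution. For $T\ge K^2$, every $Tw_v$ is at least $\sqrt T/2$. So (2) and (13) give $\Psi_T\ge c\,\mathcal C_\alpha T^\alpha\sqrt{h(T)}$. Since $\Psi_T\le MT$, Theorem 9 yields the lower bound.

For the upper bound, apply the second part of Theorem 8 with $\delta=1/(2T)$ and $D=MB$. The failure event costs at most $MB$. We have

$$\sqrt{KT}\le K+K^{1-\alpha}T^\alpha\le K+\mathcal C_\alpha T^\alpha.$$

It remains to bound $\Xi$. Suppose $\beta e_v(n)\le\Gamma n^{\alpha-1}$ for $1\le n\le T$, with $\Gamma\ge1$. Then $\Xi\le M|V|\Gamma^3\sum_nn^{3\alpha-2}$, where the sum runs over powers of two up to $\min\{T,(17\Gamma\sqrt M)^{1/(1-\alpha)}\}$.

If $\alpha\le2/3$, the sum is $O(\log2T)$. Otherwise it is $O((\Gamma\sqrt M)^{(\tilde d-\nu)/\nu})$. In both cases

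$$\Xi\le C\,\Gamma^C|V|M^q\log(2T).\tag{14}$$

Taking $\Gamma=C\beta\sqrt{h(T)}$ proves part 2. The last assertion of the corollary follows from $\mathcal C_\alpha\ge M$ and $\alpha\ge1/2$. $\square$

**Proof of Corollary 11.** By [22, Lemma 4], decreasing the lengthscale of either kernel from $\theta$ to $\theta'$ in dimension $d$ multiplies the RKHS norm by at most $(\theta/\theta')^{d/2}$. Thus, in every epoch with $T_i\ge t_0$, each $f_v$ has norm at most $B_i$ for the working kernel. The earlier epochs cost at most $2MBt_0$.

Write $g=g(T_i)$, and split the cube into at most $\lceil g\rceil^{\tilde d}$ cubes of side at most $1/g$. On each piece, the working kernel is a rescaled restriction of the kernel with lengthscale $\theta_0$. Subadditivity and (13) give $d_v(n)\le Cg^{\tilde d}n^{2\alpha-1}h(n)$ for $n\ge1$. Lower-dimensional cubes satisfy the same bound, since they are faces of the full cube.

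The feature maps are Hölder continuous in $gx$. At vertices of positive dimension, $\Delta_v$ is bounded below by its value at lengthscale $\theta_0$. So $\log N=O(\log(2gT_i))$.

Consequently, in each epoch begun by time $T$, we have $\beta\le C\Gamma_T$ and $\beta e_v(n)\le C\Gamma_Tn^{\alpha-1}$ for $n\le T_i$. Apply the second part of Theorem 8 and (14) in each epoch with $T_i\ge t_0$. An unfinished epoch costs no more than its completion would. The failure probabilities sum to at most $\delta$. Summing over epochs, with $\sum_{T_i\le T}T_i^\alpha=O(T^\alpha)$ and $\log(2T)=O(\Gamma_T^2)$, gives the result. $\square$

**Proof of Remark 12.** Let $f_v=\sigma_vu_v$, with $u_v$ from (7) and independent uniform signs $\sigma_v$. Write $\Delta$ for the common value of $\Delta_v$. Then $\max f=M\Delta$.

Since $|f|\le M$, the history $\mathcal D_t$ of $t$ observations carries at most $t\log(1+M)$ nats about the signs. By independence of the signs and Pinsker's inequality,

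$$\sum_v\mathbb E\big(\mathbb E[\sigma_v\mid\mathcal D_t]\big)^2\le2\sum_vI(\sigma_v;\mathcal D_t)\le2t\log(1+M).$$

Hence $\mathbb Ef(\boldsymbol x_{t+1})\le\Delta\sqrt{2Mt\log(1+M)}$. This is at most $M\Delta/2$ for $t\le M/(8\log(1+M))$. These rounds alone incur expected regret at least $\Delta M^2/(16\log(1+M))$. $\square$
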